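# The Worst-Case Window of Extremum Monte Carlo Filters: Signal Extraction with an Arbitrary Transition Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extremum Monte Carlo filter regresses a simulated state on the last $W$ simulated observations, and it treats the model as a black box. This paper asks how large $W$ must be if the state is observed with additive noise and nothing is assumed about its transition function. The answer depends on one explicit coefficient $\delta$ of the two noise distributions. The worst-case error decays exponentially in $W$, with a memory of order $1/\delta$. For scalar Gaussian noise we show that this memory equals $\exp(\pi s/\sqrt 8)$ up to a power of $s$, where $s^2=1+\sigma_y^2/\sigma_x^2$. In the local level model it is only of order $s$. In $d$ dimensions its logarithm is of order $ds$. The least favourable transition stores one bit in a lattice code that resists the state noise and is hidden by the measurement noise. We also show that for a time-invariant transition, a single regression function satisfies the same error bound at all times, without any stationarity assumption.

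*Keywords:* Filter stability, Finite-window filtering, Nonlinear state space models, Steady state filtering, Wiretap codes.

## 1 Introduction

Many time series can be described as noisy measurements of a state whose dynamics are easy to simulate but hard to analyze. For $x_t,y_t\in\mathbb R^d$, consider the state space model (SSM)

$$
y_t=x_t+\varepsilon^y_t,\qquad x_{t+1}=z_{t+1}+\varepsilon^x_t,\qquad z_{t+1}=b_t(x_t,u_t),\qquad t\ge 1. \tag{1}
$$

The noise terms $\varepsilon^x_t$ and $\varepsilon^y_t$ have densities $q$ and $r$. The $u_t$ are uniform variables that allow for further randomness in the transition. All these variables are independent of each other and of $x_1$. The law of $x_1$ and the measurable functions $b_t$ are arbitrary, so the dynamics may be discontinuous, chaotic or explosive.

The extremum Monte Carlo (XMC) method of Blasques, Koopman, and Moussa (2023) estimates $\mathbb E[x_t|y_{1:t}]$ by simulating paths and regressing $x_t$ on the window $\widetilde Y_t=y_{t-W+1:t}$. Part of its error is due to the discarded observations, and no amount of simulation removes that part. Those authors give its rate of decay for stationary linear Gaussian models with a scalar state. Since the method itself never inspects $b_t$, it is natural to ask whether one window is long enough for every transition function, and how long that window is.

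The Gaussian local level model, $b_t(x,u)=x$, suggests an answer. With noise variances $\sigma_x^2$ and $\sigma_y^2$, its Kalman filter forgets over a number of periods of order

$$
s=\sqrt{1+\sigma_y^2/\sigma_x^2}. \tag{2}
$$

We show that a universal window does exist, but that it is far longer. Up to a power of $s$, the window that is necessary and sufficient for accuracy $\eta$ is

$$
e^{\pi s/\sqrt8}\,\log(1/\eta).
$$

The question is related to filter stability for non-ergodic states. Budhiraja and Ocone (1999) and Crisan and Heine (2008) obtain stability when the observations are sufficiently precise. Van Handel (2008) proves a weak form of stability for arbitrary states, and stability in total variation for uniformly continuous transitions, in both cases without a rate. Douc, Gassiat, Landelle, and Moulines (2010) obtain geometric rates for Lipschitz transitions. Other exponential bounds use a positive Dobrushin coefficient of the transition (McDonald & Yüksel, 2020), or quantitative observability on a finite state space (Golowich, Moitra, & Rohatgi, 2023).

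Finite windows are studied directly by Park and Tu (2026), who extend Sharan, Kakade, Liang, and Valiant (2018) to continuous states with general measurement equations. Their bound for nonlinear models is of order $1/W$, concerns a time-averaged forecast loss, and grows with the variance of the state. They prove exponential decay for linear Gaussian models. Within the class (1), our upper bound is exponential, holds at every time, and does not involve the transition. It also comes with a matching lower bound. To our knowledge, the worst-case memory has not been determined before.

Several tools are borrowed. The view that a filter forgets either through mixing or through observation is classical; see the discussion in van Handel (2008). Our least favourable model uses coset coding for the wiretap channel (Wyner, 1975) in its lattice Gaussian form (Ling, Luzzi, Belfiore, & Stehlé, 2014). Similar Gaussian combs appear in Gottesman, Kitaev, and Preskill (2001). Determinants are used to bound forgetting rates by Atar and Zeitouni (1997).

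Section 2 defines the window error and the coefficient that governs it. Section 3 states the results, Section 4 gives illustrations, and Section 5 concludes. All proofs are in the appendix.

## 2 The window error

### 2.1 Worst case over transition functions

**Assumption 1** (Noise). *The density $q$ is bounded, and $q$ and $r$ have finite fourth moments.*

This assumption is maintained throughout. The optimal filter and its window version are

$$
x_t^*=\mathbb E[x_t|y_{1:t}],\qquad x^*_{t,W}=\mathbb E[x_t|\widetilde Y_t].
$$

We read $\mathbb E[x_t|\cdot]$ as $y_t-\mathbb E[\varepsilon^y_t|\cdot]$, so no moments of $x_t$ are needed.

**Definition 1** (Worst-case window error). For given $q$ and $r$, let

$$
V_W=\sup\ \sup_{t>W}\ \mathbb E\,|x_t^*-x^*_{t,W}|^2,
$$

where the outer supremum is over all initial laws and all transition functions in (1).

Among functions of the window, $x^*_{t,W}$ is closest to $x^*_t$ in mean square. A lower bound on $V_W$ therefore applies to every XMC filter with window $W$, whatever its regression method and number of draws.

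### 2.2 The leakage coefficient

For densities $f_0$ and $f_1$, denote the overlap and the squared Hellinger distance by

$$
\omega(f_0,f_1)=\int\min(f_0,f_1),\qquad H^2(f_0,f_1)=1-\int\sqrt{f_0f_1}.
$$

Let $g=q*r$ be the density of the sum of the two noise terms.

**Definition 2** (Leakage coefficient). The leakage coefficient is

$$
\delta=\inf_{\nu_0,\nu_1}\Big\{\omega(\nu_0*q,\nu_1*q)+H^2(\nu_0*g,\nu_1*g)\Big\}\in[0,1], \tag{3}
$$

where the infimum is over pairs of probability measures on $\mathbb R^d$.

To interpret (3), suppose the transition stores a bit $i$ by drawing $z_t$ from $\nu_i$. The first term measures how often the state noise destroys the bit. The second measures how much of the bit the observation reveals. An old observation stays relevant only if both are small. The infimum may be restricted to finitely supported measures, because translation is continuous in $L^1$.

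## 3 Window length and steady state

The first result shows that storing one bit is essentially the worst that a transition can do.

**Theorem 1** (Worst-case window error). *There are constants $0<c_0\le C_0<\infty$, depending only on $q$ and $r$, such that the following holds for all $W\ge1$.*

*(a) The worst-case error satisfies*

$$
c_0\,(1-2\delta)_+^{4(W-1)}\ \le\ V_W\ \le\ e_W:=C_0\exp\Big(-\frac{\delta\,(W-1)}{12(d+2)}\Big). \tag{4}
$$

*(b) The lower bound still holds if the supremum is restricted to models $x_{t+1}=b(x_t)+\varepsilon^x_t$ in which $b$ is time-invariant and takes finitely many values. If the models must also be strictly stationary, it holds after division by $W+1$.*

*Proof.* See Appendices A.1 and A.2. □

A universal window thus exists for every accuracy if and only if $\delta>0$. For small $\delta$ and fixed $d$, the two exponents in (4) agree up to a constant factor. The upper bound also holds, with a different $C_0$, for the expected total variation distance between the two conditional laws of $x_t$. It therefore covers bounded losses, such as the all-or-nothing loss used for modes.

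The main result evaluates $\delta$ for Gaussian noise. Let $W(\eta)$ be the smallest $W$ with $V_W\le\eta\sigma_y^2$.

**Theorem 2** (Gaussian window length). *Let $\varepsilon^x_t\sim\mathrm N(0,\sigma_x^2I_d)$ and $\varepsilon^y_t\sim\mathrm N(0,\sigma_y^2I_d)$, and define $s$ by (2). There are absolute constants $c,C,s_0>0$ such that the following holds for $s\ge s_0$ and $0<\eta\le1/500$.*

*(a) If $d=1$, then $c\,s^{-8}e^{-\pi s/\sqrt8}\le\delta\le Ce^{-\pi s/\sqrt8}$, and*

$$
c\,e^{\pi s/\sqrt8}\log(1/\eta)\ \le\ W(\eta)\ \le\ C\,s^{9}e^{\pi s/\sqrt8}\log(1/\eta).
$$

*(b) For every $d$, we have $e^{-Cds}\le\delta\le e^{-cds}$, and*

$$
e^{cds}\log(1/\eta)\ \le\ W(\eta)\ \le\ e^{Cds}\log(1/\eta).
$$

*Proof.* See Appendix A.3. □

The constant arises as follows. Take $\sigma_x=1$ and store the bit as the parity of a widely dispersed multiple of $D$. The state noise changes the parity with probability about $e^{-D^2/8}$. The observation reveals it at a rate of about $e^{-\pi^2s^2/D^2}$. The two rates balance at $D^2=\sqrt8\,\pi s$. The harder part of the proof is to show that no irregular arrangement of points does substantially better.

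The XMC method saves computation by re-using one regression function at later times, which Blasques et al. (2023) call the steady state approach. The next result shows that a suitable function exists even if the state has no invariant distribution.

**Theorem 3** (Steady state without stationarity). *Let $b_t=b$ for all $t$, and fix $W\ge1$.*

*(a) There is a measurable function $f$ such that, for every initial law,*

$$
\sup_{t>W}\ \mathbb E\,|x^*_t-f(\widetilde Y_t)|^2\le e_W.
$$

*(b) Let $\tau$ be uniform on $\{W+1,\dots,T\}$ and independent of the path, and let $\bar f(\widetilde Y_\tau)=\mathbb E[x_\tau|\widetilde Y_\tau]$. Every estimate $\widehat f^N$ computed from independent simulations satisfies*

$$
\frac1{T-W}\sum_{t=W+1}^T\mathbb E\,|x_t^*-\widehat f^N(\widetilde Y_t)|^2\ \le\ e_W+\mathbb E\,|\widehat f^N(\widetilde Y_\tau)-\bar f(\widetilde Y_\tau)|^2 .
$$

*Proof.* See Appendix A.4. □

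Part (b) requires only one regression. Draw an independent time $\tau$ for each of the $N$ paths, regress $y_\tau-x_\tau$ on $\widetilde Y_\tau$, and subtract the fit from the latest observation. The data are IID and the response is square integrable. For fixed $T$ and $W$, the last term therefore vanishes as $N\to\infty$ under any universally consistent regression method (Stone, 1977). We make no claim about its rate.

## 4 Illustrations and discussion

The leakage coefficient is positive for most noise distributions used in practice.

**Proposition 1** (Positive leakage). *We have $\delta>0$ if $q>0$ almost everywhere, or if the Fourier transform of $r$ has no zeros.*

*Proof.* See Appendix A.5. □

The second condition is the one used by van Handel (2008).

**Example** (Stochastic volatility). The exchange rate application of Blasques et al. (2023) has returns $\exp(x_t/2)\epsilon_t$, with symmetric stable $\epsilon_t$ and Gaussian state noise. The signs of the returns are uninformative. The log squared returns satisfy (1) with $\varepsilon^y_t=\log\epsilon_t^2$, which has moments of all orders. Hence $\delta>0$. The bound $e_W$ does not deteriorate as the autoregressive coefficient approaches one, and it remains valid if the autoregression is replaced by any nonlinear function.

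**Example** (No universal window). Let $q$ and $r$ be uniform on $[0,1]$ and $[0,2]$. Take $\nu_i$ uniform on $\{2k+i:1\le k\le n\}$. The densities $\nu_i*q$ have zero overlap, while

$$
H^2(\nu_0*g,\nu_1*g)\le H^2(\nu_0*r,\nu_1*r)=1/(2n).
$$

Thus $\delta=0$, and $V_W\ge c_0$ for every $W$.

These are worst-case statements. The least favourable transitions depend on $W$ and are very rough, so a particular model may need a much shorter window. The constants and the powers of $s$ have not been optimized.

## 5 Conclusion

For a state observed with additive noise, the window of an XMC filter can be chosen from the noise distributions alone whenever their leakage coefficient is positive. For scalar Gaussian noise, the required length grows as $\exp(\pi s/\sqrt8)$, and the constant in the exponent is sharp. For time-invariant transitions, one regression function serves at all times. Two questions remain open here: the sharp constant for $d>1$, and the worst-case memory under a fixed Lipschitz bound on the transition.

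## Appendix A Proofs

We use two standard facts. First, $\|f_0-f_1\|_1\le2\sqrt2\,H(f_0,f_1)$.

Second, if $\varepsilon$ has a fixed square integrable law, then $\mathbb E|\varepsilon-\mathbb E[\varepsilon|Y]|^2$ is continuous in the joint law of $(\varepsilon,Y)$ under total variation. For bounded $\varepsilon$ this holds because it is an infimum of expectations of uniformly bounded functions. The general case follows by truncation, since its square root is 1-Lipschitz in $\varepsilon\in L^2$. We call this *continuity of the minimal risk*.

### A.1 Proof of the upper bound in Theorem 1

The idea is that the unnormalized filter recursion drives every signed measure towards a single sign. For a finite signed measure $\sigma$ whose positive and negative parts have masses $|\sigma^\pm|$, put

$$
\Gamma(\sigma)=\sqrt{|\sigma^+|\,|\sigma^-|}.
$$

Let $K(x,\cdot)$ be the law of $b_t(x,u_t)$. One step of the recursion is the linear map

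$$
\sigma\mapsto\sigma_y,\qquad \sigma_y(dx)=\big((\sigma K)*q\big)(x)\,r(y-x)\,dx.
$$

Set $\kappa=1-\delta/3$.

**Lemma 1** (Sign contraction). *For every Markov kernel $K$, we have $\int\Gamma(\sigma_y)\,dy\le\kappa\,\Gamma(\sigma)$.*

*Proof.* If one part of $\sigma$ vanishes, both sides are zero. Otherwise, replacing $\sigma$ by $-\sigma$ if necessary, assume that $a_0=|\sigma^+|\ge a_1=|\sigma^-|>0$. Put $\nu_0=\sigma^+K/a_0$, $\nu_1=\sigma^-K/a_1$ and

$$
f=a_0\,\nu_0*q-a_1\,\nu_1*q.
$$

Then $|\sigma_y^\pm|=(f^\pm*r)(y)$. Let $\omega$ and $H^2$ be the two terms of (3) for this pair.

Since $f^+\le a_0\,\nu_0*q$ and $f^-\le a_1\,\nu_1*q$, the integral is at most $\sqrt{a_0a_1}\,(1-H^2)$.

Since $a_0\ge a_1$, we also have $f^-\le a_1(\nu_1*q-\nu_0*q)^+$, so $\int f^-\le a_1(1-\omega)$. By the Cauchy–Schwarz inequality, the integral is at most $\sqrt{a_0a_1(1-\omega)}\le\sqrt{a_0a_1}\,(1-\omega/2)$.

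Finally, $\max(H^2,\omega/2)\ge(H^2+\omega)/3\ge\delta/3$. □

**Lemma 2** (Two initial laws). *Let $\mu$ and $\bar\mu$ be laws of $x_1$. Let $p,\bar p$ be the resulting densities of $y_{2:n+1}$, and let $\pi,\bar\pi$ be the conditional laws of $x_{n+1}$ given $y_{2:n+1}$. Then*

$$
\int\sqrt{p\bar p}\;H^2(\pi,\bar\pi)\,dy_{2:n+1}\le2\kappa^{n/2}.
$$

*Proof.* The case $n=0$ is trivial. For $\lambda>0$, the recursion maps $\mu-\lambda\bar\mu$ in $n$ steps to $\sigma_\lambda=p\pi-\lambda\bar p\bar\pi$. Put $m_\lambda=\min(|\sigma_\lambda^+|,|\sigma_\lambda^-|)$. Then

$$
m_\lambda=\min(p,\lambda\bar p)-\int\min(p\pi,\lambda\bar p\bar\pi)\,dx .
$$

We have $m_\lambda\le\Gamma(\sigma_\lambda)$ and $\Gamma(\mu-\lambda\bar\mu)\le\sqrt\lambda$. Iterating Lemma 1 therefore gives

$$
\int m_\lambda\,dy_{2:n+1}\le\min(1,\lambda,\kappa^n\sqrt\lambda).
$$

Now use the identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,\lambda b)\lambda^{-3/2}d\lambda$, which underlies the usual integral representation of the Hellinger distance (Liese & Vajda, 2006). It yields

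$$
\sqrt{p\bar p}\,H^2(\pi,\bar\pi)=\tfrac14\int_0^\infty m_\lambda\lambda^{-3/2}\,d\lambda .
$$

Integrate over $y_{2:n+1}$, and split the range of $\lambda$ at $\kappa^{2n}$ and $\kappa^{-2n}$. The result is at most $\kappa^n(1+\log\kappa^{-n})\le2\kappa^{n/2}$. □

Next, put $\theta=1/(2d+2)$ and

$$
M=\|q\|_\infty^{\theta}\Big(\int g^{1-2\theta}\Big)^{1/2},\qquad C_0=12\,\big(M\,\mathbb E|\varepsilon_1^y|^4\big)^{1/2}. \tag{5}
$$

Hölder's inequality shows that $M<\infty$, because $g(x)(1+|x|)^4$ and $(1+|x|)^{-4d}$ are integrable. Also $M\ge1$, because $g\le\|q\|_\infty$.

**Lemma 3** (Unknown starting point). *Let $x_1=z_1+\varepsilon^x_0$, where $z_1$ has an arbitrary law $\nu$ and is independent of the noise. Then*

$$
\mathbb E\,\big|\mathbb E[x_W|z_1,y_{1:W}]-\mathbb E[x_W|y_{1:W}]\big|^2\le e_W .
$$

*Proof.* Condition on $(z_1,y_1)$. Apply Lemma 2 with $n=W-1$, with $\mu$ the law of $x_1$ given $(z_1,y_1)$, and with $\bar\mu$ its law given $y_1$. Then $\pi$ and $\bar\pi$ are the conditional laws whose means appear in the statement. Write $\Lambda=p/\bar p$ and $H^2=H^2(\pi,\bar\pi)$. Taking expectations gives

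$$
\mathbb E[\Lambda^{-1/2}H^2]\le2\kappa^{n/2}. \tag{6}
$$

Almost surely $\mu\ll\bar\mu$, and Bayes' formula gives

$$
\Lambda_1:=\frac{d\mu}{d\bar\mu}(x_1)=\frac{q(x_1-z_1)}{g(y_1-z_1)}\cdot\frac{(\nu*g)(y_1)}{(\nu*q)(x_1)} .
$$

The second factor has expectation at most $\iint r(y-x)(\nu*g)(y)\,dx\,dy=1$. The first factor has moment of order $2\theta$ at most $M^2$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\Lambda_1^\theta\le M$.

Under the model started from $\bar\mu$, $\Lambda$ is the conditional expectation of $\Lambda_1$ given $y_{2:W}$. Convexity of $v\mapsto v^{1+\theta}$ then gives $\mathbb E\Lambda^\theta\le\mathbb E\Lambda_1^\theta\le M$.

Let $\beta=1/(d+2)$, so that $\beta/(2-2\beta)=\theta$. By $H^2\le1$, Hölder's inequality and (6),

$$
\mathbb EH^2\le\mathbb E\big[(\Lambda^{-1/2}H^2)^\beta\Lambda^{\beta/2}\big]\le(2\kappa^{n/2})^\beta M^{1-\beta}\le2M\kappa^{\beta n/2}. \tag{7}
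$$

Factoring $\pi-\bar\pi=(\sqrt\pi-\sqrt{\bar\pi})(\sqrt\pi+\sqrt{\bar\pi})$ shows that

$$
\Big|\int(x-y_W)\,d(\pi-\bar\pi)\Big|^2\le4H^2\int|x-y_W|^2\,d(\pi+\bar\pi).
$$

The last integral is a sum of two conditional expectations of $|\varepsilon_W^y|^2$. Hence the expectation of the right-hand side is at most $8(\mathbb EH^2\cdot\mathbb E|\varepsilon^y_W|^4)^{1/2}$. By (7), this is at most $e_W$. □

To finish the proof, let $t>W$ and $x_t^\circ=\mathbb E[x_t|z_{t-W+1},\widetilde Y_t]$. By the Markov property, conditioning additionally on $y_{1:t-W}$ does not change $x^\circ_t$. Thus $x_t^*=\mathbb E[x^\circ_t|y_{1:t}]$, and Jensen's inequality gives, for every measurable $f$,

$$
\mathbb E|x_t^*-f(\widetilde Y_t)|^2\le\mathbb E|x_t^\circ-f(\widetilde Y_t)|^2. \tag{8}
$$

Take $f(\widetilde Y_t)=x^*_{t,W}$ and apply Lemma 3 from time $t-W+1$ onwards. This gives $V_W\le e_W$. The same convexity argument, combined with (7), gives the total variation bound mentioned after Theorem 1. □

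### A.2 Proof of the lower bounds in Theorem 1

**The model.** Fix finitely supported $\nu_0,\nu_1$, and let $\omega$ and $H^2$ be the two terms of (3). A superscript $(1)$ denotes the first coordinate, and $\mathbf e$ is the first unit vector. The model passes a bit $B_k$ through $W+1$ stages.

- At stage 1, let $x_1=z_1+\varepsilon_0^x$, with $z_1=\pm A\mathbf e$ equally likely. Put $B_2=1\{x_1^{(1)}>0\}$.
- At stages $k=2,\dots,W$, draw $z_k$ from $\nu_{B_k}$. Put $B_{k+1}=1\{(\nu_1*q)(x_k)>(\nu_0*q)(x_k)\}$.
- At stage $W+1$, set $z_{W+1}=B_{W+1}\,a$, for a vector $a$ chosen below.

This model has the form (1). We bound its window error at $t=W+1$, where the window is $y_{2:W+1}$. Each stage is described by a $2\times2$ matrix.

**First stage.** Let $U=1\{y_1^{(1)}>0\}$, and let $Q_{\rm in}$ have entries $P(U=i,B_2=j)$. This matrix tends to $I_2/2$ as $A\to\infty$. Fix $A$ such that $\det Q_{\rm in}\ge1/5$.

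**Middle stages.** Let $Q_{ij}(y)\,dy=P(y_k\in dy,\,B_{k+1}=j\,|\,B_k=i)$. The row sums are $g_i=\nu_i*g$, and $\int(Q_{01}+Q_{10})=\omega$.

The functions $w_i=\sqrt{g_i}-\sqrt{Q_{ii}}$ are nonnegative and satisfy $w_i^2\le g_i-Q_{ii}$. Hence $\|w_0-w_1\|_2^2\le\omega$, and so $\|\sqrt{Q_{00}}-\sqrt{Q_{11}}\|_2^2\le4H^2+2\omega$. It follows that

$$
\int\sqrt{Q_{00}Q_{11}}=1-\frac\omega2-\frac12\big\|\sqrt{Q_{00}}-\sqrt{Q_{11}}\big\|_2^2\ge1-\frac{3\omega}2-2H^2 .
$$

Moreover, $\int\sqrt{Q_{01}Q_{10}}\le\omega/2$ and $\sqrt{|\det Q|}\ge\sqrt{Q_{00}Q_{11}}-\sqrt{Q_{01}Q_{10}}$. Therefore

$$
\chi:=\int\sqrt{|\det Q(y)|}\,dy\ge1-2(\omega+H^2). \tag{9}
$$

**Last stage.** Let $\psi(v)$ be the conditional mean of the first coordinate of $\varepsilon^y$ given $\varepsilon^x+\varepsilon^y=v$. Let $Q_{\rm out}(y)$ have rows $g(y-ja)\,\big(1,\psi(y-ja)\big)$ for $j=0,1$.

Under $g$, the covariance of $\psi(v)$ and $v^{(1)}$ equals the variance of the first coordinate of $\varepsilon^y$, which is positive. Thus $\psi$ is not almost surely constant. By Fubini's theorem there is an $a$ such that

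$$
c_1:=\int\sqrt{|\det Q_{\rm out}(y)|}\,dy>0 .
$$

**Combining the stages.** The product $Q_{\rm in}Q(y_2)\cdots Q(y_W)Q_{\rm out}(y_{W+1})$ has rows $p_i\,(1,\psi_i)$. Here $p_i$ is the joint density of $\{U=i\}$ and the window, and $\psi_i$ is the conditional mean of the first coordinate of $\varepsilon^y_{W+1}$ given both. Since $U$ is a function of $y_1$, the window error is at least

$$
J=\int\frac{p_0p_1}{p_0+p_1}(\psi_0-\psi_1)^2 .
$$

Determinants are multiplicative, and $p_0p_1(p_0+p_1)\le(p_0+p_1)^3/4$. Hölder's inequality therefore gives

$$
5^{-1/2}\chi^{W-1}c_1\le\int\sqrt{p_0p_1|\psi_0-\psi_1|}\le J^{1/4}\Big(\int\big[p_0p_1(p_0+p_1)\big]^{1/3}\Big)^{3/4}\le(J/4)^{1/4}.
$$

Let $\omega+H^2$ approach $\delta$ in (9). This proves the lower bound in (4), with $c_0=4c_1^4/25$.

**Part (b).** Put $L=W+1$, and let stage 1 follow stage $L$, so that the construction repeats. Translate stage $k$ by $k\rho\mathbf e$. Let the transition read the current stage as the $k\in\{1,\dots,L\}$ for which $k\rho$ is nearest to $x_t^{(1)}$. The transition is now time-invariant. As $\rho\to\infty$, the probability of a wrong reading, from either $x_t$ or $y_t$, tends to zero uniformly over the finitely many values of $z_t$.

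Next, replace $u_t$ by the fractional part of $nx_t^{(1)}$. Given $z_t$, let $F(v,y)$ be the sub-density of $(x_t^{(1)},y_t)$ on the event that the stage reading and the new bit take specified values. On that event, the fractional part and $y_t$ have sub-density

$$
n^{-1}\sum_{i\in\mathbb Z}F\big((i+u)/n,\,y\big).
$$

As $n\to\infty$, this converges in $L^1(du\,dy)$ to $\int F(v,y)\,dv$. For continuous compactly supported $F$ this is convergence of Riemann sums. It extends to all integrable $F$ because both maps are $L^1$ contractions.

Taking first $\rho$ and then $n$ large, we obtain a deterministic, time-invariant, finite-valued $b$. Under this $b$, the law of $(y_t,z_{t+1})$ given $z_t$ is arbitrarily close in total variation to the intended one. The window error is a difference of two minimal risks. When the model starts at stage 1, continuity of the minimal risk therefore gives the first claim.

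For the second claim, start the finite Markov chain $z_t$ from an invariant law. The stage advances with probability tending to one, so each stage has probability tending to $1/L$. The event that $y_L$ is read as stage $L$ is determined by the window. Up to a vanishing probability, it coincides with the event that $z_1$ is at stage 1. Conditional on it, the window error at time $L$ converges to that of the original construction. The complement contributes a nonnegative amount. □

### A.3 Proof of Theorem 2

By scaling, take $\sigma_x=1$. Then $g=\varphi_s$, the density of $\mathrm N(0,s^2I_d)$.

**Upper bounds on $\delta$.** Let $\mathbb L$ be a lattice with a shortest nonzero vector $v$ of length $D$, and let $\mathbb L^*$ be its dual. Let $\nu_i$ have weights proportional to $e^{-|z|^2/(2\rho^2)}$ on $2\mathbb L+iv$, for $i=0,1$. The two supports are at distance $D$, so $\omega\le2P(|\varepsilon^x|\ge D/2)$.

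Completing the square gives

$$
(\nu_i*\varphi_s)(y)\ \propto\ \varphi_{\sqrt{\rho^2+s^2}}(y)\sum_{z\in2\mathbb L+iv}\varphi_{s_\rho}\Big(z-\frac{\rho^2y}{\rho^2+s^2}\Big),\qquad s_\rho^2=\frac{\rho^2s^2}{\rho^2+s^2}.
$$

By Poisson summation, the sum is a constant times a number in $[1-\zeta_\rho,1+\zeta_\rho]$, where

$$
\zeta_\rho=\sum_{w\in\mathbb L^*\setminus\{0\}}e^{-\pi^2s_\rho^2|w|^2/2}.
$$

If $\zeta_\rho<1$, both densities are thus within a factor $(1+\zeta_\rho)/(1-\zeta_\rho)$ of the same normal density. This gives $H^2\le2\zeta_\rho^2/(1-\zeta_\rho^2)$. Since also $H^2\le1$, we have $H^2\le4\zeta_\rho^2$ in all cases. Letting $\rho\to\infty$, so that $s_\rho\to s$, yields

$$
\delta\le2P(|\varepsilon^x|\ge D/2)+4\zeta_\infty^2. \tag{10}
$$

For $d=1$, take $\mathbb L=D\mathbb Z$ with $D^2=\sqrt8\,\pi s$, and write $E=e^{-\pi s/\sqrt8}$. The probability in (10) is at most $e^{-D^2/8}=E$, and $\zeta_\infty=2\sum_{k\ge1}E^{k^2/2}$. Hence $\delta\le CE$.

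For general $d$, the Conway–Thompson theorem provides a self-dual lattice $\mathbb L_0\subset\mathbb R^d$ whose nonzero vectors have squared length at least $c_2d$, with $c_2>0$ absolute (Milnor & Husemoller, 1973, Ch. II, §9). Take $\mathbb L=\sqrt s\,\mathbb L_0$. Since $\mathbb Ee^{|\varepsilon^x|^2/4}=2^{d/2}$, the probability in (10) is at most $2^{d/2}e^{-c_2ds/16}$. By comparing volumes, $\mathbb L_0$ has at most $(2k+3)^d$ points of length below $(k+1)\sqrt{c_2d}$. Hence

$$
\zeta_\infty\le\sum_{k\ge1}(2k+3)^de^{-\pi^2c_2dsk^2/2}.
$$

This gives $\delta\le e^{-cds}$ for $s\ge s_0$.

**Lower bounds on $\delta$.** These rest on test functions that separate distant sets and can be deconvolved. Let $\Phi$ be the standard normal distribution function.

**Lemma 4** (Test functions). *Let $D,\Omega>0$ and $0<\gamma\le1$. Suppose that for all nonempty finite sets $A_0,A_1\subset\mathbb R^d$ at distance greater than $D$, there is an entire function $G$, real on $\mathbb R^d$, such that*

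$$
G\ge\gamma\text{ on }A_0,\qquad G\le-\gamma\text{ on }A_1,\qquad |G(x+\mathrm iv)|\le e^{\Omega\sum_j|v_j|}\quad(x,v\in\mathbb R^d).
$$

*Then*

$$
\delta\ge\min\Big\{\frac\gamma2\Phi(-D/2),\ \frac{\gamma^2}{8\cdot4^d}\,e^{-d\Omega^2s^2}\Big\}.
$$

*Proof.* Take finitely supported $\nu_0,\nu_1$. As long as an atom of one is within distance $D$ of an atom of the other, remove the smaller of the two masses from both. This process terminates. Let $\alpha$ be the total mass removed from each measure.

Two unit normal densities with centres at most $D$ apart have overlap at least $2\Phi(-D/2)$. Hence $\omega\ge2\alpha\Phi(-D/2)$, which settles the case $\alpha\ge\gamma/4$.

If $\alpha<\gamma/4$, apply the hypothesis to the remaining supports. Then

$$
\int G\,d(\nu_0-\nu_1)\ge2\gamma(1-\alpha)-2\alpha\ge\gamma .
$$

Let $Z,Z'$ be independent standard normal vectors, and put $F(y)=\mathbb EG(y+\mathrm isZ)$. Then $|F|\le S:=2^de^{d\Omega^2s^2/2}$. The mean value property in each coordinate gives

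$$
(F*\varphi_s)(x)=\mathbb EG\big(x+s(Z'+\mathrm iZ)\big)=G(x).
$$

Therefore $\gamma\le\int F\,(\nu_0*\varphi_s-\nu_1*\varphi_s)\le2\sqrt2\,SH$. □

For part (b), let $D^2=ds$ and

$$
h(x)=\max\{1-2\operatorname{dist}(x,A_0)/D,\,-1\}.
$$

Let $k$ be the density on $\mathbb R$ proportional to $(\sin(x/4)/x)^4$. It has a finite variance $c_3^2$, and its Fourier transform is supported in $[-1,1]$. Let $G$ be the convolution of $h$ with $\prod_j\Omega k(\Omega x_j)$, where $\Omega=4c_3\sqrt d/D$.

Since $h$ is $2/D$-Lipschitz, $|G-h|\le1/2$. The function $G$ is bounded by one and has spectrum in $[-\Omega,\Omega]^d$. The growth bound therefore follows from the Phragmén–Lindelöf principle in each coordinate. Lemma 4 with $\gamma=1/2$ gives $\delta\ge e^{-Cds}$.

For the sharp constant in part (a), the bandwidth must be close to $\pi/D$. We achieve this by moving unwanted zeros of the sine function off the real axis, in the spirit of classical constructions of sine-type functions (Levin, 1996).

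**Lemma 5** (Sign patterns near the critical bandwidth). *Let $\ell\ge3$, and let $A_0,A_1\subset\mathbb R$ be nonempty finite sets at distance greater than $1+2/\ell$. Then a function $G$ as in Lemma 4 exists with $\Omega=\pi$ and $\gamma=1/(4200\,\ell^4)$.*

*Proof.* Consider the gaps between neighbouring points of $A_0\cup A_1$ that belong to different sets. In each such gap choose an integer at distance at least $1/\ell$ from both ends. Let $\mathcal Z$ be the set of chosen integers.

If $\mathcal Z$ contains $k\ge2$ consecutive integers, the gaps of the $k-2$ inner ones are disjoint and lie between the two outer ones. Thus $(k-2)(1+2/\ell)\le k-1$, so $k\le\ell/2+2$. Consecutive elements of $\mathbb Z\setminus\mathcal Z$ are therefore at most $2\ell$ apart.

Choose a finite interval $I$ of integers that extends beyond $A_0\cup A_1$ on both sides, such that $I\setminus\mathcal Z$ has even size. List its elements as $a_1<a_1'<a_2<a_2'<\cdots$. Let $m_j$ be the midpoint of $[a_j,a_j']$, and let $h_j\in[1/2,\ell]$ be its half-length. Define

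$$
P(z)=\sin(\pi z)\prod_jR_j(z),\qquad R_j(z)=\frac{(z-m_j)^2+h_j^2}{(z-m_j)^2-h_j^2}.
$$

The function $P$ is entire. Its zeros in the convex hull of $I$ are exactly the points of $\mathcal Z$, and they are simple. Hence $P$ has one sign on $A_0$ and the opposite sign on $A_1$.

*Lower bound.* On the real line, every $|R_j|\ge1$. Let $x\in A_0\cup A_1$ be at distance $v\le1/2$ from its nearest integer, so that $|\sin\pi x|\ge2v$. If that integer is in $\mathcal Z$, then $|P(x)|\ge2/\ell$. If it is $a_j$ or $a_j'$, the other endpoint is within $3h_j$ of $x$. In that case

$$
|P(x)|\ge\frac{2v\,h_j^2}{3h_jv}\ge\frac13,
$$

and this extends to $v=0$ by continuity. In both cases $|P(x)|\ge1/\ell$.

*Upper bound.* If $x\in\mathbb R$ is at distance $v>0$ from $[a_j,a_j']$, then $R_j(x)=1+2h_j^2/(v(v+2h_j))$. Consequently,

$$
\log R_j(x)\le\min\Big\{\int_{a_j}^{a_j'}\frac{dw}{|w-x|},\ \ \ell\int_{a_j}^{a_j'}\frac{dw}{(w-x)^2}\Big\}.
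$$

The intervals are disjoint. Those with $1/2\le v\le\ell$ lie within $3\ell$ of $x$, and together contribute at most $2\log(6\ell)$. Those with $v>\ell$ together contribute at most $2$.

At most one interval is at distance less than $1/2$ from $x$. For this interval, $|x-m_j|\le2h_j$ and the farther endpoint is at distance at least $h_j$. Also, $|\sin\pi x|$ is at most $\pi$ times the distance to the nearer endpoint. Thus $|R_j(x)\sin\pi x|\le5\pi\ell$. Altogether,

$$
|P(x)|\le5\pi\ell\cdot36\ell^2e^2\le4200\,\ell^3 .
$$

Take $G=\pm P/(4200\,\ell^3)$. The functions $G(z)e^{\mathrm i\pi z}$ and $G(z)e^{-\mathrm i\pi z}$ are bounded in the upper and lower half-plane, respectively. By the Phragmén–Lindelöf principle they are bounded there by one, which is the growth bound. □

Rescale Lemma 5 by $D_0=(\sqrt8\,\pi s)^{1/2}$, with $\ell=3s$. Lemma 4 then applies with $D=D_0(1+2/\ell)$, $\Omega=\pi/D_0$ and $\gamma=1/(4200(3s)^4)$. For these values,

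$$
\Omega^2s^2=\pi s/\sqrt8,\qquad D^2/8\le\pi s/\sqrt8+2 .
$$

Since $\Phi(-D/2)\ge ce^{-D^2/8}/D$, we obtain $\delta\ge cs^{-8}e^{-\pi s/\sqrt8}$.

**From $\delta$ to $W(\eta)$.** In (5), direct integration gives $M^2=s^{d/(d+1)}(1+1/d)^{d/2}\le2s$. Hence $C_0\le Cds^{1/4}\sigma_y^2$.

In Appendix A.2 we have $\psi(v)=\sigma_y^2v^{(1)}/s^2$. The choice $a=s\mathbf e$ gives $c_1^4=e^{-1/2}\sigma_y^4/s^2$, so $c_0\ge\sigma_y^2/21$ when $s^2\ge2$.

For $s\ge s_0$ we also have $\delta\le1/4$, and thus $1-2\delta\ge e^{-4\delta}$. For $\eta\le1/500$, the bounds in (4) now give

$$
\frac{\log(1/\eta)}{32\,\delta}\le W(\eta)\le2+\frac{12(d+2)}\delta\log\frac{Cds^{1/4}}\eta .
$$

Substituting the bounds on $\delta$ and adjusting the absolute constants completes the proof. □

### A.4 Proof of Theorem 3

For part (b), apply Lemma 3 with $\nu$ equal to the law of $z_{\tau-W+1}$. By time invariance, $x_t^\circ$ is the same function of $(z_{t-W+1},\widetilde Y_t)$ for every $t$. Averaging (8) over $t$ therefore gives $\mathbb E|x^*_\tau-\bar f(\widetilde Y_\tau)|^2\le e_W$. Since $\mathbb E[x^*_\tau|\widetilde Y_\tau]=\bar f(\widetilde Y_\tau)$, the claim follows by orthogonality.

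For part (a), let $P_a$ be the law of $(x_{1:W},y_{1:W})$ when $x_1=a+\varepsilon_0^x$. Define the excess risk

$$
R(a,f)=\mathbb E_a|x_W-f(y_{1:W})|^2-\mathbb E_a\big|x_W-\mathbb E_a[x_W|y_{1:W}]\big|^2 .
$$

It is nonnegative and convex in $f$. By (8), it suffices to find one $f$ with $R(a,f)\le e_W$ for all $a$. Lemma 3 provides, for each law $\nu$, a function $f_\nu$ with $\int R(a,f_\nu)\,\nu(da)\le e_W$. We now use a minimax argument.

Let $a_1,a_2,\dots$ be dense in $\mathbb R^d$. The vectors in $\mathbb R^n$ that dominate $(R(a_i,f))_{i\le n}$ for some $f$ form a nonempty convex set. Suppose that this set misses $(-\infty,e_W+1/n)^n$. Separation then gives a probability vector $w$ such that

$$
\sum_{i\le n}w_iR(a_i,f)\ge e_W+1/n
$$

whenever these $n$ risks are finite. Apply this to $f_\nu$, where $\nu$ has weights $(1-\gamma)w_i+\gamma/n$. We get $(1-\gamma)(e_W+1/n)\le e_W$, which is false for small $\gamma>0$. Hence there is an $f_n$ with $R(a_i,f_n)\le e_W+1/n$ for all $i\le n$.

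Let $\bar P_k$ be the sum of the laws of $y_{1:W}$ under $P_{a_1},\dots,P_{a_k}$. The sequence $(f_n-y_W)_{n\ge k}$ is bounded in $L^2(\bar P_k)$. A diagonal subsequence therefore converges weakly in each of these spaces. The limits are consistent, and the $\bar P_k$ have increasing densities. The limits thus define one measurable function, which we write as $f-y_W$. Weak lower semicontinuity gives $R(a_i,f)\le e_W$ for all $i$.

Finally, $a\mapsto P_a$ is continuous in total variation. The first term of $R(a,f)$ is therefore lower semicontinuous in $a$. The second term is continuous, by continuity of the minimal risk. The bound thus extends to all $a$. □

### A.5 Proof of Proposition 1

Fix $\nu_0,\nu_1$, and let $\omega$ and $H^2$ be the two terms of (3).

Suppose first that $q>0$ almost everywhere. We may assume that $H^2\le1/32$. There is then a coupling of $z_i\sim\nu_i$ and $v_i\sim g$ such that $z_0+v_0=z_1+v_1$ with probability at least $3/4$. Choose $\rho$ with $P(|v_i|>\rho)\le1/8$. Then $|z_0-z_1|\le2\rho$ with probability at least $1/2$. Concavity of the minimum gives

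$$
\omega\ge\tfrac12\min_{|a|\le2\rho}\omega\big(q,\,q(\cdot-a)\big).
$$

The right-hand side is positive by continuity and compactness, and it does not depend on $\nu_0,\nu_1$.

Suppose next that the Fourier transform of $r$ has no zeros. By Wiener's theorem, $\{k*r:k\in L^1\}$ is dense in $L^1$ (Rudin, 1991, Ch. 9). Approximating an approximate identity, we find a $k\in L^1$ with $\|q-k*g\|_1\le1/4$. Then

$$
2(1-\omega)=\|(\nu_0-\nu_1)*q\|_1\le\tfrac12+2\sqrt2\,\|k\|_1H .
$$

Hence $\omega$ and $H$ cannot both be arbitrarily small. □
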